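\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\var{\mathrm{Var}}
\def\cov{\mathrm{Cov}}
\def\tr{\mathrm{tr}}
\def\cY{\mathcal Y}
\def\cS{\mathcal S}
\def\cP{\mathcal P}
\def\Sig{\bm\Sigma}
\allowdisplaybreaks

\title{\bf Rank-Based Max-Sum Tests of Independence When One of the Two Random Vectors Is Arbitrary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of independence between a $p$-vector $\bm X$ and a $q$-vector $\bm Y$ that combine the maximum and the sum of squares of the $pq$ rank correlations. The existing theorems on the asymptotic independence of these two statistics require both vectors to be $m$-dependent, the maximum to have a Gumbel limit, and $pq$ to grow at a restricted rate in the sample size. We show that weak dependence within one vector is enough. Given the sample of $\bm Y$, whose dimension and dependence structure are arbitrary, the standardized sum is asymptotically normal and independent of the maximum, whatever the law of the maximum. Our results are threefold: (1) for locally dependent or mixing $\bm X$ we give a finite-sample bound, optimal up to logarithms, for linear rank statistics and for non-degenerate and degenerate rank U-statistics; (2) for a Gaussian copula with conditional variances bounded below and the five classical rank correlations, it suffices that the largest eigenvalue is $o(\sqrt p)$, and this threshold is sharp; (3) the permutation variance is consistent, and Fisher's combination has a $\chi^2_4$ limit with no relation between the sample size and the dimensions.
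\end{abstract}

\section{Introduction}

Rank correlations are a natural tool for testing whether two random vectors are independent. They need no moment conditions and are invariant under increasing transformations of the components. Some of them, such as Hoeffding's $D$, Blum-Kiefer-Rosenblatt's $R$ and Bergsma-Dassios-Yanagimoto's $\tau^*$, also detect non-monotone dependence.

In high dimensions, tests based on distance covariance were analysed by \cite{zhu} and \cite{gao}, and sums of rank correlations by \cite{zhou}. For the related problem of mutual independence, \cite{han} and \cite{drton} studied maxima of rank correlations and \cite{leung} studied their sums. Maxima are suited to sparse alternatives and sums to dense ones. A simple combination of the two relies on their asymptotic independence, which is known for mixing sequences \citep{hsing} and for weakly correlated Gaussian vectors \citep{fjll}.

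The work closest to ours is \cite{wlf}; see also the account in \citet[Section 4.8.4]{fengbook}. Their Theorems 2.6, 2.11 and 2.16 state the asymptotic independence of the maximum and the sum of squares for three classes of rank correlations between $\bm X$ and $\bm Y$. Besides a lower bound on the variance of the sum, they assume that both vectors are $m$-dependent, that the correlations among the $pq$ statistics are weak enough for a Gumbel limit, and that the squared correlations have polylogarithmic row sums. They also require $pq$ to be polynomial in the sample size $n$, or $\log(pq)=o(n^\theta)$ with $\theta\le1/3$ in the degenerate case. Recently, \cite{zhao} treated sums of higher powers under mutual independence of all components. \cite{shi} abstracted the inclusion-exclusion argument behind such results. His criterion needs control of the binomial moments of the number of exceedances, which can fail when the components of one vector form large clusters.

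In this paper we place no condition on the dimension or the dependence structure of $\bm Y$. The main contributions are the following.
\begin{enumerate}
\item[(1)] If each component of $\bm X$ depends appreciably on at most $D$ components, and the variance of the sum does not degenerate, then joint normality and independence hold with error $(D/p)^{1/2}$ up to a power of $\log p$ (Theorem \ref{th:graph}). The constant does not depend on $n$, $q$ or the sample of $\bm Y$, and the rate is optimal up to the logarithm. The three independence theorems of \cite{wlf} follow without their correlation and growth conditions (Theorem \ref{th:uncond}).
\item[(2)] If $\bm X$ has a Gaussian copula whose conditional variances are bounded below, no sparsity or ordering is needed. For the five classical rank correlations it suffices that the largest eigenvalue is $o(\sqrt p)$ (Theorem \ref{th:gauss}). The conclusion can fail at $c\sqrt p$ for every $c>0$.
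\item[(3)] We prove consistency of the permutation variance used in practice. Fisher's combination then has asymptotically exact size with a permutation p-value for the maximum. In the setting of (1), it also keeps its level with an analytic p-value (Theorem \ref{th:test}).
\end{enumerate}

Two facts drive the proofs. First, given the sample of $\bm Y$, the contribution of one component of $\bm X$ to the sum lies in a function space on which all moments are comparable, uniformly in $n$ and $q$. This is related in spirit to the hypercontractivity for global functions of \cite{filmus}, but has a direct proof. Second, a maximum changes only when its maximizer is deleted, so it can be carried through Stein's equation without any knowledge of its law. Using Stein's equation to prove asymptotic independence is an idea of \cite{pimentel} and \cite{tudor}. We combine it with the dependency graph method of \cite{baldi} and \cite{rinott}, and with the Malliavin-Stein method \citep{np}. Deletion of neighbourhoods also underlies \cite{shi}, and conditional distribution-freeness of ranks is used by \cite{leung}.

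\textsc{Notation.} Let $[n]=\{1,\dots,n\}$ and let $\mathfrak S_n$ be its permutation group. We write $I(\cdot)$ for an indicator, $\Phi$ for the standard normal distribution function, $\|\cdot\|_r$ for the $L^r$ norm, $|\cdot|$ for the Euclidean norm or cardinality, and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, the constants $C,c,n_0$ depend only on the rank correlation being used.

Section \ref{sec:stat} presents the statistics and their null theory. Section \ref{sec:sharp} shows that the results are sharp, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Test statistics}\label{sec:stat}

We observe $n$ independent copies $(\bm X_k,\bm Y_k)$ of $(\bm X,\bm Y)\in\mathbb R^p\times\mathbb R^q$, whose components have continuous distributions. We work throughout under
\[
H_0:\ \bm X\text{ and }\bm Y\text{ are independent}.
\]
Let $R_i\in\mathfrak S_n$ be the rank vector of $(X_{k,i})_{k\le n}$ and $Q_j$ that of $(Y_{k,j})_{k\le n}$. Put $\cY=(\bm Y_1,\dots,\bm Y_n)$ and $N=pq$. The roles of the two vectors can be exchanged in all that follows.

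\subsection{Three classes of rank-based statistics}

We consider $T_{ij}=t(R_i,Q_j)$ from the classes studied by \cite{wlf}, centred and scaled. The simple linear rank statistics (class V) are
\[
t(R,Q)=n^{-1/2}\sum_{k=1}^n a\{R(k)\}\,g\Big\{\frac{Q(k)}{n+1}\Big\},\qquad
a(l)=f\Big(\frac l{n+1}\Big)-\frac1n\sum_{k=1}^nf\Big(\frac k{n+1}\Big),
\]
where $f,g$ are non-constant Lipschitz functions on $[0,1]$. The rank U-statistics are
\[
t(R,Q)=n^{\nu/2}\binom nm^{-1}\sum_{A\subset[n],\,|A|=m}h\big[\{R(k),Q(k)\}_{k\in A}\big].
\]
Here $h$ is symmetric, has null mean zero, and depends only on the relative order of its arguments in each of the two coordinates. We take $\nu=1$ if $h$ is non-degenerate (class U), and $\nu=2$ if its first projection vanishes (class Q). Spearman's $\rho$ belongs to class V, Kendall's $\tau$ to class U, and $D$, $R$, $\tau^*$ to class Q. The sum-type and max-type statistics are
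\[
S=\sum_{i=1}^p\sum_{j=1}^q(T_{ij}^2-\E T_{ij}^2),\qquad L=\max_{i,j}\vartheta(T_{ij}),
\]
with $\vartheta(x)=|x|$ in classes V and U, and $\vartheta(x)=x$ in class Q.

Given $\cY$, both statistics are built from one function per component of $\bm X$:
\[
S=\sum_{i=1}^ps_{\cY}(R_i),\qquad L=\max_{i\le p}l_{\cY}(R_i),
\]
where $s_{\cY}(R)=\sum_j\{t(R,Q_j)^2-\E T_{11}^2\}$ and $l_{\cY}(R)=\max_j\vartheta\{t(R,Q_j)\}$. For uniform $R$ the law of $t(R,Q)$ does not depend on $Q$, so $s_\cY$ has mean zero.

Let $\cP_d$ be the linear span of the functions of $R$ that depend only on the relative order of at most $d$ entries. In classes U and Q put $d=2m$ and $\cS=\cP_d$. In class V put $d=2$ and let $\cS$ be the span of the constants and the products $a\{R(k)\}a\{R(l)\}$, $k,l\in[n]$. Then $s_\cY\in\cS$ for every $q$ and every $\cY$. For mean-zero $s\in\cS$ define
\[
S(s)=\sum_{i=1}^ps(R_i),\qquad v(s)=\E s(R_1)^2,\qquad \sigma^2(s)=\E S(s)^2 .
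\]
In particular, $\sigma_\cY^2\doteq\sigma^2(s_\cY)=\var(S\mid\cY)$.

Call $H$ a \emph{$K$-max statistic} if it is a $[0,1]$-valued function of $\max_il_1(R_i),\dots,\max_il_K(R_i)$, where $l_1,\dots,l_K$ are arbitrary real functions on $\mathfrak S_n$. For $\sigma(s)>0$ set
\[
\Delta_K(s)=\sup_{x,H}\Big|\E\big([I\{S(s)/\sigma(s)\le x\}-\Phi(x)]H\big)\Big|,
\]
with the supremum over $x\in\mathbb R$ and all $K$-max statistics. The sample of $\bm X$ is independent of $\cY$. Hence, on $\{\sigma_\cY>0\}$,
\begin{equation}\label{eq:target}
\sup_{x,\mathcal B}\big|\P(S/\sigma_\cY\le x,\ L\in\mathcal B\mid\cY)-\Phi(x)\P(L\in\mathcal B\mid\cY)\big|\le\Delta_1(s_\cY),
\end{equation}
where $\mathcal B$ ranges over all Borel sets. A bound on $\Delta_1$ thus gives both the normal limit of $S$ and its independence of $L$, under any normalization of $L$.

\subsection{The joint law under local dependence}

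\begin{assumption}\label{as:graph}
There is a graph on $[p]$ whose closed neighbourhoods $N_i$ have at most $D$ elements, such that for all $i,i'\in[p]$,
\[
|\P(E\cap E')-\P(E)\P(E')|\le\delta
\]
whenever $E$ is determined by $(R_i,R_{i'})$ and $E'$ by $\{R_l:l\notin N_i\cup N_{i'}\}$.
\end{assumption}

A \emph{dependency graph} for $\bm X$ is a graph in which disjoint sets of components with no edge between them are independent. Such a graph gives $\delta=0$ and $\sigma^2(s)\le pDv(s)$. We measure how far the variance falls below this value by
\[
\kappa(s)=\max\{1,\ pDv(s)/\sigma^2(s)\},
\]
with $\kappa(s)=\infty$ if $\sigma(s)=0$.

\begin{theorem}\label{th:graph}
Suppose that Assumption \ref{as:graph} holds, $n\ge n_0$ and $p\ge3$. Then, in each of the three classes, for every $K\ge1$ and every mean-zero $s\in\cS$ with $\sigma(s)>0$,
\begin{equation}\label{eq:main}
\Delta_K(s)\le C\kappa(s)^{3/2}(\log p)^{3d/2}\big\{K(D/p)^{1/2}+p\delta\big\}.
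\end{equation}
In particular, with $K=1$ and $s=s_\cY$, this bounds the left side of \eqref{eq:target} for every $q$ and every law of $\bm Y$.
\end{theorem}

The sample of $\bm Y$ enters only through $\kappa(s_\cY)$, which can be bounded by a property of $\bm X$ alone.

\begin{lemma}\label{le:kappa}
Suppose that for some $c_0>0$ and all bounded measurable $g_1,\dots,g_p$,
\begin{equation}\label{eq:c0}
\var\Big\{\sum_ig_i(X_i)\Big\}\ge c_0\sum_i\var\{g_i(X_i)\}.
\end{equation}
Then $\sigma^2(s)\ge c_0pv(s)$, and hence $\kappa(s)\le D/c_0$, for all $n$ and all mean-zero $s\ne0$.
\end{lemma}

For a Gaussian copula, \eqref{eq:c0} holds with $c_0$ the smallest eigenvalue of the correlation matrix \citep{guo}. For a Markov chain whose consecutive maximal correlations are at most $\rho<1$, it holds with $c_0=(1-\rho)/(1+\rho)$ \citep{peligrad}.

\begin{example}
Let $\bm X$ have a dependency graph and satisfy \eqref{eq:c0}. Then the left side of \eqref{eq:target} is at most $Cc_0^{-3/2}D^2(\log p)^{3d/2}p^{-1/2}$. Here $n$ may stay fixed, $q$ may be arbitrarily large, and $\bm Y$ may contain strong factors or repeated components.
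\end{example}

\begin{example}
Let $X_1,\dots,X_p$ be absolutely regular with coefficients $\beta(r)$, and join $i$ to $i'$ when $|i-i'|\le r$. The indices in Assumption \ref{as:graph} form at most five groups, separated by gaps longer than $r$. Total variation is subadditive over the $n$ observations, so we may take $D=2r+1$ and $\delta=8n\beta(r)$. Suppose that $\beta$ decays geometrically and \eqref{eq:c0} holds. Taking $r$ to be a large multiple of $\log(np)$ gives the bound $O[\{\log(np)\}^{2+3d/2}p^{-1/2}]$.
\end{example}

When $\bm Y$ is also locally dependent, the conditional variance can be replaced by the unconditional one.

\begin{theorem}\label{th:uncond}
Suppose that $\bm X$ and $\bm Y$ have dependency graphs whose largest closed neighbourhoods have sizes $D$ and $D'$. Suppose that $D\le p^{1-\epsilon}$ and $\var(S)\ge\epsilon\,pqDD'$ for a fixed $\epsilon>0$. Then, in each of the three classes, as $n,p\to\infty$, we have $\sigma_\cY^2/\var(S)\to1$ in probability, $\kappa(s_\cY)=O_{\P}(1)$, and
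\[
\sup_{x,\mathcal B}\big|\P\{S/\var(S)^{1/2}\le x,\ L\in\mathcal B\}-\Phi(x)\P(L\in\mathcal B)\big|\to0 .
\]
\end{theorem}

For $m_p$- and $m_q$-dependent sequences, $D\le2m_p+1$ and $D'\le2m_q+1$. The hypotheses of Theorem \ref{th:uncond} then follow from Assumption 2.4 of \cite{wlf} together with their variance condition (Assumption 2.5, 2.8 or 2.12). So their three central limit theorems and three independence theorems are special cases, and none of their conditions on the maximum is needed.

Their argument treats $T_{ij}$ as independent of all the entries outside a window around $(i,j)$. Our proof avoids this step, which can fail even for independent components: if three of the four Spearman correlations indexed by $\{i,i'\}\times\{j,j'\}$ equal one, then so does the fourth.

\subsection{The joint law under a Gaussian copula}

We next allow every pair of components of $\bm X$ to be dependent, with no graph structure.

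\begin{assumption}\label{as:gauss}
$\bm X$ has a Gaussian copula with invertible correlation matrix $\Sig$. For a fixed $\omega$ we have $\max_i(\Sig^{-1})_{ii}\le\omega$, and $\lambda_{\max}(\Sig)=o(p^{1/2})$ as $p\to\infty$.
\end{assumption}

The condition on $\Sig^{-1}$ says that each latent component has conditional variance at least $1/\omega$ given the others. It holds if $\lambda_{\min}(\Sig)\ge1/\omega$. Call $s$ \emph{even} if $s(n+1-R)=s(R)$ for all $R$.

\begin{theorem}\label{th:gauss}
Suppose that Assumption \ref{as:gauss} holds, and fix $d$ and $K$. Then $\Delta_K(s)\to0$ as $p\to\infty$, uniformly over $n\ge d$ and over all even mean-zero $s\in\cP_d\setminus\{0\}$. Moreover, $\sigma^2(s)\ge pv(s)$ for all such $s$.
\end{theorem}

\begin{example}\label{ex:five}
Reversing the order of one variable changes the sign of Spearman's $\rho$ and Kendall's $\tau$, and leaves $D$, $R$ and $\tau^*$ unchanged. So $s_\cY$ is even in all five cases. For Spearman's $\rho$ we have $s_\cY\in\cP_4$, because $R(k)=\sum_lI\{R(l)\le R(k)\}$. Hence, for all five correlations, the left side of \eqref{eq:target} tends to zero uniformly in $n$, $q$ and $\cY$. The only excluded case is $s_\cY=0$, in which $S$ vanishes identically.
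\end{example}

\subsection{The max-sum tests}

Let $\pi_1,\dots,\pi_B$ be independent uniform permutations. Let $S^b$ and $L^b$ be the statistics computed with every $R_i$ replaced by $R_i\circ\pi_b$, and let $\hat\sigma^2$ be the sample variance of $S^1,\dots,S^B$. With independent uniform variables $U_0,\dots,U_B$ to break ties, define
\[
P_S=1-\Phi(S/\hat\sigma),\qquad P_L=\frac{1+|\{1\le b\le B:(L^b,U_b)>(L,U_0)\}|}{B+1},
\]
where pairs are ordered lexicographically. The max-sum statistic is
\[
T_C=-2\log P_S-2\log P_L .
\]

We also consider analytic p-values $P_L^*=\varphi_n(L)$, where $\varphi_n$ is a deterministic function with values in $[0,1]$ such that
\begin{equation}\label{eq:tail}
\limsup N\,\P[\varphi_n\{\vartheta(T_{11})\}\le y]\le-\log(1-y),\qquad0<y<1 .
\end{equation}
For the Gumbel p-values of \cite{wlf}, \eqref{eq:tail} is a moderate deviation estimate for a single correlation, of the kind given by \cite{han} and \cite{drton}. It does not involve the dependence within either vector. The distribution-free choice $\varphi_n(x)=1-\exp[-N\P\{\vartheta(T_{11})\ge x\}]$ satisfies \eqref{eq:tail} for all $n$ and $N$.

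\begin{assumption}\label{as:test}
$\P(\sigma_\cY>0)\to1$, and one of the following holds: (a) Assumption \ref{as:graph} holds and the right side of \eqref{eq:main}, with $K=1$ and $s=s_\cY$, tends to zero in probability; (b) Assumption \ref{as:gauss} holds and the correlation is one of the five in Example \ref{ex:five}.
\end{assumption}

\begin{theorem}\label{th:test}
Suppose that Assumption \ref{as:test} holds and $n,p,B\to\infty$, with $q$ and the law of $\bm Y$ arbitrary. Then:
\begin{itemize}
\item[(i)] $\hat\sigma/\sigma_\cY\to1$ in probability;
\item[(ii)] $(P_S,P_L)$ converges in distribution to the uniform law on $(0,1)^2$, so $T_C\to\chi_4^2$ in distribution;
\item[(iii)] in case (a), if \eqref{eq:tail} holds, then $\limsup\P(-2\log P_S-2\log P_L^*>w_\alpha)\le\alpha$, where $w_\alpha$ is the upper $\alpha$-quantile of $\chi_4^2$.
\end{itemize}
\end{theorem}

By (ii), rejecting when $T_C>w_\alpha$ gives asymptotic size exactly $\alpha$. By (iii), the original test of \cite{wlf} keeps its level under \eqref{eq:tail} even when dependence within $\bm Y$ destroys the Gumbel limit.

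\section{Sharpness}\label{sec:sharp}

\begin{theorem}\label{th:sharp}
Consider Spearman's $\rho$.
\begin{itemize}
\item[(i)] If $p/D$ is a sufficiently large integer, there is a model with $q=1$, $\delta=0$ and $\kappa(s_\cY)=1$ such that, for all large $n$,
\[
\sup_{x,y}|\P(S\le x,L\le y)-\P(S\le x)\P(L\le y)|\ge c(D/p)^{1/2}.
\]
\item[(ii)] For every $c_1>0$ there are Gaussian models with $q=1$, $\lambda_{\min}(\Sig)\to1$ and $\lambda_{\max}(\Sig)\sim c_1p^{1/2}$ in which $S/\sigma_\cY$ has a non-normal limit as $n,p\to\infty$.
\item[(iii)] There are laws of $\bm Y$ for which no deterministic rescaling of $S$ converges to $N(0,1)$ as $n\to\infty$, whatever the law of $\bm X$.
\end{itemize}
\end{theorem}

Thus the rate in Theorem \ref{th:graph} is optimal up to the logarithm, even for independence alone. The eigenvalue condition in Theorem \ref{th:gauss} cannot be relaxed to $O(p^{1/2})$. Finally, the random scale $\sigma_\cY$ cannot be replaced by a deterministic one when $\bm Y$ is arbitrary.

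\section{Conclusion}\label{sec:con}

For rank-based max-sum tests, weak dependence within one vector makes the sum asymptotically normal and independent of the maximum. The other vector may have any dimension and any dependence structure, and no extreme value limit is needed. The study is theoretical and concerns the null hypothesis. It does not cover two strongly dependent vectors, and we have not obtained a rate in Theorem \ref{th:gauss}.

\appendix
\section{Proofs of theorems}

For a $K$-max statistic $H$ and $A\subset[p]$, let $H_A$ be the same function of the maxima taken over $i\notin A$, with $H_{[p]}=0$. Choosing one maximizer for each $l_b$ gives a random set $J$ with
\begin{equation}\label{eq:pivot}
|J|\le K,\qquad H_A=H\ \text{ whenever }A\cap J=\emptyset .
\end{equation}

For $b>0$ let $\chi=\chi_{x,b}$ equal $1$ on $(-\infty,x]$, equal $0$ on $[x+b,\infty)$, and be linear in between. Stein's equation $\psi'(w)-w\psi(w)=\chi(w)-\int\chi\,d\Phi$ has a solution with $|\psi|\le2$ and $|\psi'|\le2$ \citep[Lemma 2.4]{cgs}. Differentiating the equation gives
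\begin{equation}\label{eq:psi2}
|\psi''(w)|\le2+2|w|+b^{-1}I(x\le w\le x+b)\quad\text{almost everywhere}.
\end{equation}
Since $\chi_{x-b,b}\le I(\cdot\le x)\le\chi_{x,b}$, any integrable $W$ and any $H\in[0,1]$ satisfy
\begin{equation}\label{eq:smooth}
\sup_x\big|\E[\{I(W\le x)-\Phi(x)\}H]\big|\le b+\sup_x\big|\E[\{W\psi(W)-\psi'(W)\}H]\big|.
\end{equation}

\subsection*{Proof of Theorem \ref{th:graph}}

\begin{lemma}\label{le:mom}
Let $R$ be the rank vector of $z\sim N(0,\mathbf I_n)$.
\begin{itemize}
\item[(i)] For $n\ge n_0$, $r\ge2$ and mean-zero $s\in\cS$, we have $\|s(R)\|_r\le Cr^{d/2}\|s(R)\|_2$.
\item[(ii)] There is a sequence $\epsilon_r\to0$, depending only on $d$, with the following property. For $n\ge d$ and mean-zero $s\in\cP_d$, the projection of $s(R)$ on the Hermite polynomials in $z$ of degree greater than $r$ has squared norm at most $\epsilon_r\|s(R)\|_2^2$.
\end{itemize}
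\end{lemma}

\emph{Step 1: truncation.} Write $v,\sigma,\kappa$ for $v(s),\sigma(s),\kappa(s)$. Lemma \ref{le:mom}(i) with $r=12\log p$ and Markov's inequality give $\P\{|s(R_i)|>t_0\}\le p^{-12}$ for $t_0=C(\log p)^{d/2}v^{1/2}$. Let $\xi_i$ be the centred version of $\sigma^{-1}s(R_i)I\{|s(R_i)|\le t_0\}$, and let $W=\sum_i\xi_i$. For a large constant $C_1$ put
\[
M=C_1\kappa^{1/2}(\log p)^{d/2}\ge1,\qquad\varepsilon=(D/p)^{1/2},\qquad\beta=M(pD)^{-1/2}.
\]
Since $v/\sigma^2\le\kappa/(pD)$, we have $|\xi_i|\le\beta$. We may assume $M^3\varepsilon\le1$, as otherwise \eqref{eq:main} is trivial. By the Cauchy-Schwarz inequality,
\[
\|S(s)/\sigma-W\|_2\le p\,\sigma^{-1}\|s(R_1)\|_4\,p^{-3}\le Mp^{-5/2}\le p^{-2}.
\]
Hence $|\E W^2-1|\le3p^{-2}$ and $\P\{|S(s)/\sigma-W|>1/p\}\le p^{-2}$. It follows that $\Delta_K(s)\le\Delta+2/p$, where $\Delta$ is defined like $\Delta_K(s)$ with $W$ in place of $S(s)/\sigma$.

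\emph{Step 2: the Stein identity.} Let $\eta_i=\sum_{j\in N_i}\xi_j$, so that $|\eta_i|\le D\beta=M\varepsilon$, and let $\Gamma=\sum_i\xi_i\eta_i$. Take $b=2M^3\varepsilon$. Then $\E[\{W\psi(W)-\psi'(W)\}H]=A_1+A_2+A_3+A_4$, where
\begin{align*}
A_1&=\sum_i\E\{\xi_i\psi(W-\eta_i)H_{N_i}\},\\
A_2&=\sum_i\E\{\xi_i\psi(W-\eta_i)(H-H_{N_i})\},\\
A_3&=\sum_i\E[\xi_i\{\psi(W)-\psi(W-\eta_i)-\eta_i\psi'(W)\}H],\\
A_4&=\E\{(\Gamma-1)\psi'(W)H\}.
\end{align*}
We use the standard inequality $|\cov(V,V')|\le4\delta\|V\|_\infty\|V'\|_\infty$ for variables measurable with respect to the two $\sigma$-fields in Assumption \ref{as:graph}.

The variable $\psi(W-\eta_i)H_{N_i}$ depends only on $\{R_l:l\notin N_i\}$. Therefore $|A_1|\le8p\delta\beta\le8Mp\delta$.

By \eqref{eq:pivot}, $H\ne H_{N_i}$ implies $i\in\bigcup_{j\in J}N_j$. For each outcome this holds for at most $KD$ indices $i$. Therefore $|A_2|\le2\beta KD=2KM\varepsilon$.

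The constant $1$ is a $K$-max statistic and $M\varepsilon\le b$, so $\P(x-M\varepsilon\le W\le x+b+M\varepsilon)\le2b+2\Delta$. Taylor's formula, \eqref{eq:psi2} and $p\beta(M\varepsilon)^2=M^3\varepsilon$ now give
\[
|A_3|\le\tfrac12M^3\varepsilon\,(C+2\Delta/b)\le CM^3\varepsilon+\Delta/2 .
\]

Finally, $|\E\Gamma-\E W^2|\le4\delta p^2\beta^2\le4M^2p\delta$. The variable $\Gamma$ is a sum of at most $pD$ products $\xi_i\xi_j$ with $j\in N_i$. For each of them, at most $4D^2$ products involve an index in $N_i\cup N_j$. Thus
\[
\var(\Gamma)\le4pD^3\beta^4+4\delta(pD)^2\beta^4=4M^4(\varepsilon^2+\delta).
\]
Since $\delta^{1/2}\le p\delta+1/p$, we obtain $|A_4|\le CM^2(\varepsilon+p\delta)$.

By \eqref{eq:smooth}, $\Delta\le CM^3(K\varepsilon+p\delta)+\Delta/2$. This proves \eqref{eq:main}.\hfill$\Box$

\subsection*{Proof of Theorem \ref{th:uncond}}

\begin{lemma}\label{le:cond}
In each class, every moment of $T_{11}$ is bounded in $n$. For all laws of $\bm X$ and $\bm Y$ and all indices, $\var\{\E(T_{ij}^2T_{i'j'}^2\mid\cY)\}\le Cn^{-1/4}$.
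\end{lemma}

Let $\bar T_{ij}=T_{ij}^2-\E T_{ij}^2$. Given $\cY$, non-adjacent rows are independent and centred. Hence
\[
\sigma_\cY^2=\sum_{j,j'}c_{jj'},\qquad c_{jj'}=\sum_i\sum_{i'\in N_i}\E(\bar T_{ij}\bar T_{i'j'}\mid\cY).
\]
Each $c_{jj'}$ is a function of $(Q_j,Q_{j'})$, and $\var(c_{jj'})\le C(pD)^2n^{-1/4}$ by Lemma \ref{le:cond}.

Suppose that one of $j_1,\dots,j_4$, say $j_1$, is neither equal nor adjacent to any of the other three. Then $Q_{j_1}$ is uniform given $Q_{j_2},Q_{j_3},Q_{j_4}$ and the sample of $\bm X$. Averaging $\bar T_{ij_1}$ over $Q_{j_1}$ gives zero, so $\cov(c_{j_1j_2},c_{j_3j_4})=0$. A graph on four vertices with no isolated vertex contains a perfect matching or a spanning star. Hence at most $3q^2D'^2+4qD'^3\le7q^2D'^2$ quadruples remain, and
\[
\var(\sigma_\cY^2)\le C(pqDD')^2n^{-1/4}.
\]
Since $\E\sigma_\cY^2=\var(S)\ge\epsilon pqDD'$, the first claim follows.

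In the same way, $\E\bar T_{1j}\bar T_{1j'}=0$ for distinct non-adjacent $j,j'$. So $\E v(s_\cY)\le CqD'$, which gives $\kappa(s_\cY)=O_\P(1)$. As $\delta=0$ and $D/p\le p^{-\epsilon}$, Theorem \ref{th:graph} yields $\Delta_1(s_\cY)\to0$ in probability. Apply \eqref{eq:target} at the point $x\var(S)^{1/2}/\sigma_\cY$, use $\sup_x|\Phi(ux)-\Phi(x)|\to0$ as $u\to1$, and take expectations.\hfill$\Box$

\subsection*{Proof of Theorem \ref{th:gauss}}

We use three standard facts about a standard Gaussian vector \citep[Chapter 2 and Lemma 6.2.1]{np}. Below, $\mathrm D$ is the gradient, $\mathrm D^*$ its adjoint, $\mathcal I_r$ the multiple integral of order $r$, and $\otimes_k$ the contraction of order $k$.
\begin{itemize}
\item[(G1)] If $V$ has Hermite components $V_r$ and $0\le\rho\le1$, then $\sum_r\rho^r\|V_r\|_2^2\le\|V\|_{1+\rho}^2$. A polynomial $V$ of degree $e$ satisfies $\|V\|_r\le(r-1)^{e/2}\|V\|_2$ for $r\ge2$.
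\item[(G2)] A polynomial vector field $u$ of degree $e$ satisfies $\E(\mathrm D^*u)^2\le(e+1)\E|u|^2$.
\item[(G3)] Let $F=\sum_{r=2}^{r_0}\mathcal I_r(f_r)$ with $\E F^2\le1$, and let $G=\sum_{r=2}^{r_0}\mathcal I_r(f_r)/r$. Then $\Gamma=\langle\mathrm DF,\mathrm DG\rangle$ has mean $\E F^2$ and variance at most $C_{r_0}\max_{1\le k<r\le r_0}\|f_r\otimes_kf_r\|$.
\end{itemize}

We may take $\bm X\sim N(0,\Sig)$ and $v(s)=1$. Write $\Sig=(\rho_{ij})$ and $\lambda=\lambda_{\max}(\Sig)$, and assume $\lambda\le p^{1/2}$. Let $Z_i=(X_{k,i})_{k\le n}$ and regard $s$ as a function on $\mathbb R^n$. All the bounds below are uniform in $n$, $s$ and $H$.

\emph{Step 1: reduction to a polynomial.} Since $s$ is even and centred, its Hermite expansion $\sum_rs_r$ has only even $r\ge2$. Put $w_r=\|s_r\|_2^2$ and $t_r=\sum_{i,j}\rho_{ij}^r$. Along even $r$, the sequence $t_r$ is non-increasing and at least $p$. Therefore
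\[
\sigma^2=\sum_rw_rt_r\ge p .
\]
Fix an even $r_0$ with $\epsilon_{r_0}\le1/2$, and set
\[
F_r=\sigma^{-1}\sum_is_r(Z_i),\qquad F=\sum_{r\le r_0}F_r,\qquad G=\sum_{r\le r_0}F_r/r .
\]
By Lemma \ref{le:mom}(ii), $\sum_{r>r_0}w_rt_r\le\epsilon_{r_0}t_{r_0}$ and $\sigma^2\ge t_{r_0}/2$. Hence
\begin{equation}\label{eq:trunc}
\E\{S(s)/\sigma-F\}^2=1-\E F^2\le2\epsilon_{r_0}.
\end{equation}

\emph{Step 2: concentration of $\Gamma$.} Let $e_i$ be the rows of $\Sig^{1/2}$, and represent $(Z_i)$ linearly through a standard Gaussian vector in $\mathbb R^p\otimes\mathbb R^n$. Write $s_r=\mathcal I_r(\phi_r)$, so that $\|\phi_r\|^2\le w_r$. Then $F_r=\mathcal I_r(f_r)$ with $f_r=\sigma^{-1}\sum_ie_i^{\otimes r}\otimes\phi_r$. With $\circ$ denoting entrywise powers,
\[
\|f_r\otimes_kf_r\|^2=\sigma^{-4}\|\phi_r\otimes_k\phi_r\|^2\,\tr\{(\Sig^{\circ k}\Sig^{\circ(r-k)})^2\}.
\]
By Schur's inequality for entrywise products, both matrices have operator norm at most $\lambda$. The one with exponent at least $r/2$ has squared Frobenius norm at most $t_r$. So the display is at most $\sigma^{-4}w_r^2\lambda^2t_r\le\lambda^2/p$. By (G3) and \eqref{eq:trunc},
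\begin{equation}\label{eq:gamma}
\E|\Gamma-1|\le2\epsilon_{r_0}+o(1).
\end{equation}

\emph{Step 3: removal of influential components.} Let $\nabla_i$ be the gradient in $Z_i$, and let $u_i=\sum_j\rho_{ij}\nabla_jG$. Since $\Sig^2\preceq\lambda\Sig$,
\[
\sum_i\E|u_i|^2\le\lambda\,\E\sum_{i,j}\rho_{ij}\nabla_iG\cdot\nabla_jG=\lambda\,\E|\mathrm DG|^2\le\lambda .
\]
For $i\ne j$ we have $1-\rho_{ij}^2\ge1/(\Sig^{-1})_{ii}$. Hence $|\rho_{ij}|\le\rho_0\doteq\max\{1/2,(1-1/\omega)^{1/2}\}$. Put $\gamma=2\rho_0/(1+\rho_0)<1$, and choose $\tau\in(0,1/4)$ with $(1/2+2\tau)\gamma<1/2$. The deterministic set $A=\{i:\E|u_i|^2>p^{-\tau}\}$ has at most $p^{1/2+\tau}$ elements. We claim that
\begin{equation}\label{eq:remove}
\P(H\ne H_A)\to0 .
\end{equation}

It suffices to treat a single maximum $\max_il(Z_i)$. To break ties, append one more independent observation of $\bm X$, giving columns $Z_i^+\in\mathbb R^{n+1}$. Order the points $(z,z_{n+1})$ lexicographically by $\{l(z),z_{n+1}\}$. Let $E$ be an upper set for this order with Gaussian measure $\mu=p^{-1/2-2\tau}$. The probability that $Z_i^+\in E$ for some $i\in A$ is at most $|A|\mu\le p^{-\tau}$.

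Let $N_E=\sum_{i\le p}I(Z_i^+\in E)$. For all $r\ge1$ we have $\sum_{i\ne j}\rho_{ij}^r\le p\lambda\rho_0^{r-2}$; use $\bm1^\top\Sig\bm1\le p\lambda$ for $r=1$ and $\tr(\Sig^2)\le p\lambda$ for $r\ge2$. Expanding the indicator of $E$ in Hermite polynomials and applying (G1) gives $\var(N_E)\le p\mu+4p\lambda\mu^{2/(1+\rho_0)}$. By Chebyshev's inequality,
\[
\P(N_E=0)\le(p\mu)^{-1}+4p^{-1/2}\mu^{-\gamma}\to0 .
\]
If some column lies in $E$ and no column indexed by $A$ does, then the maximum is attained outside $A$. This proves \eqref{eq:remove}.

\emph{Step 4: integration by parts in one column.} Let $\theta_i=\sum_j(\Sig^{-1})_{ij}Z_j$. For an $\mathbb R^n$-valued field $u$ put $\partial_i^*u=\theta_i\cdot u-\nabla_i\cdot u$. The gradient in $Z_i$ of the log density is $-\theta_i$. So $\partial_i^*u$ has mean zero given $\{Z_j:j\ne i\}$ whenever $u$ is $C^1$ and, with its derivatives, has polynomial growth.

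The operator $\sum_iZ_i\cdot\nabla_i-\sum_{i,j}\rho_{ij}\nabla_i\cdot\nabla_j$ equals $\mathrm D^*\mathrm D$ and multiplies $F_r$ by $r$. Hence $\sum_i\partial_i^*u_i=F$. Also $\Gamma=\sum_i\nabla_iF\cdot u_i$. Therefore
\[
F\psi(F)-\Gamma\psi'(F)=\sum_iV_i,\qquad V_i\doteq\partial_i^*\{\psi(F)u_i\}=\psi(F)\partial_i^*u_i-\psi'(F)\nabla_iF\cdot u_i .
\]
Now $\E(V_iH_{A\cup\{i\}})=0$ for every $i$. For each outcome, $H_A\ne H_{A\cup\{i\}}$ for at most $K$ indices $i$, all of them outside $A$. Thus
\[
\big|\E[\{F\psi(F)-\Gamma\psi'(F)\}H_A]\big|\le2K\,\E\max_{i\notin A}\big(|\partial_i^*u_i|+|\nabla_iF\cdot u_i|\big).
\]

Let $e_i^*$ be the $i$th row of $\Sig^{-1/2}$, so that $|e_i^*|^2\le\omega$. Then $\partial_i^*u_i=\mathrm D^*(e_i^*\otimes u_i)$, and (G2) gives $\E(\partial_i^*u_i)^2\le r_0\omega p^{-\tau}$ for $i\notin A$. Next, $\E|\nabla_iF|^2\le r_0/\sigma^2\le r_0$. By (G1) and Minkowski's inequality, the $L^4$ norms of $|\nabla_iF|$ and $|u_i|$ are at most $3^{r_0/2}$ times their $L^2$ norms. So $\E(\nabla_iF\cdot u_i)^2\le C_{r_0}p^{-\tau}$ for $i\notin A$. Both variables are polynomials of degree at most $2r_0$. Applying (G1) with $r=2+\log p$, we obtain
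\begin{equation}\label{eq:ibp}
\big|\E[\{F\psi(F)-\Gamma\psi'(F)\}H_A]\big|\le C_{r_0,\omega}K(\log p)^{r_0}p^{-\tau/2}\to0 .
\end{equation}

\emph{Step 5: conclusion.} By \eqref{eq:smooth} and \eqref{eq:gamma}--\eqref{eq:ibp},
\[
\sup_x\big|\E[\{I(F\le x)-\Phi(x)\}H]\big|\le b+4\epsilon_{r_0}+o(1).
\]
By \eqref{eq:trunc}, $\P\{|S(s)/\sigma-F|>b\}\le2\epsilon_{r_0}/b^2$. Hence $\Delta_K(s)\le2b+4\epsilon_{r_0}+2\epsilon_{r_0}/b^2+o(1)$. Let $p\to\infty$, then $r_0\to\infty$, and then $b\to0$.\hfill$\Box$

\subsection*{Proof of Theorem \ref{th:test}}

Write $s^\pi(R)=s(R\circ\pi)$. The map $s\mapsto s^\pi$ preserves $\cS$, $\cP_d$, evenness, $v$ and $\sigma$. The next lemma is an instance of the quasirandomness principle of \cite{gowers}.

\begin{lemma}\label{le:quasi}
Let $n\ge\max(5,d+2)$, and let $s\in\cS$ have mean zero and $\sigma(s)>0$. Put $c(\pi)=\E\{S(s)S(s^\pi)\}/\sigma^2(s)$. Then the average of $c(\pi)^2$ over $\mathfrak S_n$ is at most $1/(n-1)$.
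\end{lemma}

We condition throughout on $\{\sigma_\cY>0\}$, which depends only on $\cY$.

(i) We follow the two-permutation method of \cite{hoeffding}. Fix $x_1,x_2$ with $x_1^2+x_2^2=1$, and let $\tilde s=x_1s_\cY^{\pi_1}+x_2s_\cY^{\pi_2}$. Then $v(\tilde s)\le2v(s_\cY)$, and Lemma \ref{le:quasi} gives $\sigma^2(\tilde s)/\sigma_\cY^2\to1$ in probability. In case (a) it follows that $\kappa(\tilde s)\le4\kappa(s_\cY)$ with probability tending to one. Apply Theorem \ref{th:graph} or \ref{th:gauss} to $\tilde s$ with $H=1$, given $(\cY,\pi_1,\pi_2)$. By the Cram\'er-Wold device, $(S^1,S^2)/\sigma_\cY\to N(0,\mathbf I_2)$ in distribution.

The $S^b$ are exchangeable. So $B^{-1}\sum_b\phi(S^b/\sigma_\cY)\to\int\phi\,d\Phi$ in $L^2$ for every bounded continuous $\phi$. Since $\E(S^1/\sigma_\cY)^2=1$ equals the second moment of the limit, $(S^1/\sigma_\cY)^2$ is uniformly integrable. The convergence therefore extends, in probability, to $\phi(x)=x$ and $\phi(x)=x^2$. This proves (i).

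(ii) Fix $B_0$, and let $P_L^0$ be the p-value based on the first $B_0$ permutations. By exchangeability it is uniform on $\{1,\dots,B_0+1\}/(B_0+1)$. Given $\cY$, the permutations and the $U_b$, the indicator $I(P_L^0\le y)$ is a $(B_0+1)$-max statistic. Theorem \ref{th:graph} or \ref{th:gauss} thus gives
\[
\P(S/\sigma_\cY\le x,\ P_L^0\le y)\to\Phi(x)\P(P_L^0\le y).
\]
Given the data and $U_0$, the indicators counted in $P_L$ are independent and identically distributed. Hence $\E(P_L-P_L^0)^2\le C/B_0$ for $B\ge B_0$. Let $B_0\to\infty$ and use (i).

(iii) Fix $y\in(0,1)$ and condition on $\cY$. Let $E_i$ be the event that $\varphi_n\{\vartheta(T_{ij})\}\le y$ for some $j$. These events have a common probability $\mu$. By \eqref{eq:tail}, $p\mu\le-\log(1-y)+o(1)$ uniformly in $\cY$. Put $O_i=\bigcap_{l\le i}E_l^c$. Dropping the neighbours of $i$ from $O_{i-1}$ and using Assumption \ref{as:graph}, we get
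\[
\P(O_{i-1}\cap E_i)\le\mu\{\P(O_{i-1})+D\mu\}+\delta .
\]
By induction, $\P(O_p)\ge(1-\mu)^p-pD\mu^2-p\delta\ge1-y-o(1)$. Hence $\limsup\P(P_L^*\le y)\le y$.

By \eqref{eq:target} and (i), every subsequential limit of $(P_S,P_L^*)$ has independent components. The first is uniform, and the second is stochastically no smaller than a uniform variable. The portmanteau theorem, applied to the closed set $\{(y_1,y_2):y_1y_2\le e^{-w_\alpha/2}\}$, gives (iii).\hfill$\Box$

\subsection*{Proof of Theorem \ref{th:sharp}}

Rescale $T_{ij}$ to unit variance. For $q=1$ the scale $\sigma_\cY$ is deterministic. For fixed $p$, as $n\to\infty$, H\'ajek's projection shows that $(T_{i1})_{i\le p}$ converges, with all moments, to a normal vector. Its correlation matrix is the population Spearman matrix of $\bm X$.

(i) Let $k=p/D$, and let $\bm X$ consist of $k$ independent variables, each repeated $D$ times. Then $\delta=0$ and $\kappa=1$. As $n\to\infty$, $(S/\sigma_\cY,L)$ converges to $(W,\max_i|\zeta_i|)$, where $\zeta_1,\dots,\zeta_k$ are independent standard normal and $W=(2k)^{-1/2}\sum_i(\zeta_i^2-1)$. Choose $y$ with $\P(|\zeta_1|>y)=1/k$, and let $H=I(\max_i|\zeta_i|\le y)$. Then
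\[
|\cov(W,H)|=(k/2)^{1/2}(1-1/k)^{k-1}\,\E\{(\zeta_1^2-1)I(|\zeta_1|>y)\}\ge ck^{-1/2}\log k .
\]
On the other hand, $\cov(W,H)=-\int\cov\{I(W\le x),H\}\,dx$. The integrand is bounded in absolute value by $\P(|W|\ge|x|)\le Ce^{-|x|/C}$. For a large constant $C'$, the range $|x|>C'\log k$ therefore contributes at most $1/k$. So the integrand is at least $c'k^{-1/2}$ in absolute value at some $x$.

(ii) Let all off-diagonal entries of $\Sig$ equal $c_1p^{-1/2}$. The Spearman correlations are $\varrho=(6/\pi)\arcsin(c_1p^{-1/2}/2)$. As $n\to\infty$, $S$ converges to
\[
\{1+(p-1)\varrho\}(\chi_1^2-1)+(1-\varrho)\{\chi_{p-1}^2-(p-1)\},
\]
with independent terms. After division by $p^{1/2}$ this converges, together with its variance, to the non-normal independent sum $(3c_1/\pi)(\chi_1^2-1)+N(0,2)$. Let $n=n(p)$ grow fast enough.

(iii) Let $\xi$ be uniform on $[n^2]$. For each permutation $j$ of $[n^2]$ put $Y_j=j(\xi)+\eta_j$, with independent $\eta_j$ uniform on $(0,1)$. The $n$ copies of $\xi$ are distinct with probability tending to $e^{-1/2}$. On this event every element of $\mathfrak S_n$ occurs equally often among the $Q_j$, so $s_\cY=0$ and $S=0$.\hfill$\Box$

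\section{Proofs of lemmas}

\subsection*{Proof of Lemma \ref{le:kappa}}

We may assume that the $X_i$ have a common marginal law. Let $s=\sum_{A\ne\emptyset}s_A$ be the Hoeffding decomposition of $s$ as a function of $n$ independent variables. The sums $S_A=\sum_is_A\{(X_{k,i})_{k\in A}\}$ are orthogonal, because the observations $\bm X_k$ are independent. Fix $k\in A$, condition on the other observations and apply \eqref{eq:c0} to $\bm X_k$. This gives $\E S_A^2\ge c_0p\|s_A\|_2^2$. Now sum over $A$.\hfill$\Box$

\subsection*{Proof of Lemma \ref{le:mom}}

\emph{The space $\cP_d$.} The Hoeffding decomposition in $z$ is $s=\sum_{1\le|A|\le d}s_A(z_A)$. For $e\le d$, let $\mathcal E_e$ be the span of the components on $[e]$ of the $d!$ indicators of the orderings of $z_1,\dots,z_d$. It is a finite-dimensional space of bounded functions, and it does not depend on $n$. The function $s$ is a linear combination of indicators of orderings of $d$-sets. So, after relabelling, $s_A\in\mathcal E_{|A|}$. Equivalence of norms on $\mathcal E_{|A|}$ gives
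\begin{equation}\label{eq:fd}
\|s_A\|_\infty\le C\|s_A\|_2 .
\end{equation}

Martingale differences satisfy $\|\sum_kV_k\|_r^2\le(r-1)\sum_k\|V_k\|_r^2$ for $r\ge2$ \citep{rio}. Group the completely degenerate kernels of order $e$ by their largest index $k$. The groups are martingale differences. Given $z_k$, each group is a sum of completely degenerate kernels of order $e-1$, with no larger sup norms. Induction on $e$ yields
\[
\Big\|\sum_{|A|=e}s_A\Big\|_r^2\le(r-1)^e\sum_{|A|=e}\|s_A\|_\infty^2 .
\]
Together with \eqref{eq:fd} and $\sum_A\|s_A\|_2^2=\|s\|_2^2$, this proves (i) for $\cP_d$.

Let $\Pi_r$ be the projection on Hermite degrees above $r$. Each product of Hermite polynomials lies in a single Hoeffding component, so $\|\Pi_rs\|_2^2=\sum_A\|\Pi_rs_A\|_2^2$. As $r\to\infty$, $\Pi_r$ tends to zero pointwise, and hence in operator norm on each finite-dimensional space $\mathcal E_e$. This proves (ii).

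\emph{Class V.} Put $a_k=a\{R(k)\}$. Then $\sum_ka_k=0$, and $\sum_ka_k^2$ is constant. Any symmetric array indexed by $k\ne l$ can be written as $c_{kl}+b_k+b_l$, where $\mathbf C=(c_{kl})$ is symmetric with zero diagonal and zero row sums. Moreover, $\sum_{k\ne l}(b_k+b_l)a_ka_l=-2\sum_kb_ka_k^2$. So every mean-zero $s\in\cS$ has the form
\[
s=s'+s'',\qquad s'=\sum_{k\ne l}c_{kl}a_ka_l,\qquad s''=\sum_k\gamma_ka_k^2,\qquad\sum_k\gamma_k=0 .
\]
The zero row sums give $\E(s'\mid a_k)=0$ for each $k$, so $s'$ and $s''$ are orthogonal. They also give
\begin{align*}
\E s'^2&=2\|\mathbf C\|_F^2\,\E(a_1^2a_2^2-2a_1^2a_2a_3+a_1a_2a_3a_4)=\tfrac12\|\mathbf C\|_F^2\,\E\{(a_1-a_2)^2(a_3-a_4)^2\},\\
\E s''^2&=\frac n{n-1}\var(a_1^2)\,|\gamma|^2 .
\end{align*}
Let $U$ be uniform on $(0,1)$. As $n\to\infty$, the coefficients of $\|\mathbf C\|_F^2$ and $|\gamma|^2$ tend to $2[\var\{f(U)\}]^2$ and $\var[\{f(U)-\E f(U)\}^2]$. Both limits are positive, because $f$ is continuous, is non-constant and attains its mean. Thus, for $n\ge n_0$, we have $\|s\|_2\ge c\|\mathbf M\|_F$, where $\mathbf M=\mathbf C+\mathrm{diag}(\gamma)$ and $s=\bm a^\top\mathbf M\bm a$ with $\bm a=(a_k)$.

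The vector $\bm a$ is a uniform permutation of bounded numbers. By \citet[Theorem 3.1]{acw}, every convex $1$-Lipschitz $\phi$ satisfies
\begin{equation}\label{eq:convex}
\P\{|\phi(\bm a)-\E\phi(\bm a)|\ge x\}\le2e^{-cx^2}.
\end{equation}
\cite{adamczak} proved that a centred vector with property \eqref{eq:convex} satisfies the Hanson-Wright inequality
\[
\P\{|\bm a^\top\mathbf M\bm a-\E\bm a^\top\mathbf M\bm a|\ge x\}\le2\exp\{-c'\min(x^2/\|\mathbf M\|_F^2,\ x/\|\mathbf M\|_{\rm op})\},
\]
where $c'$ depends only on $c$. Integration gives $\|s\|_r\le Cr\|\mathbf M\|_F\le Cr\|s\|_2$.\hfill$\Box$

\subsection*{Proof of Lemma \ref{le:cond}}

In class V the moments of $T_{11}$ are bounded by \eqref{eq:convex}. In classes U and Q its variance is bounded, and Lemma \ref{le:mom}(i) applies to $t(\cdot,Q)$.

Let $e(Q,\tilde Q)$ be the fraction of pairs $\{k,l\}$ that $Q$ and $\tilde Q$ order differently. We first show that, for fixed $Q,\tilde Q$ and uniform $R$,
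\begin{equation}\label{eq:cont}
\E\{t(R,Q)-t(R,\tilde Q)\}^2\le Ce(Q,\tilde Q).
\end{equation}
In class V the left side is at most $Cn^{-3}\sum_k\{Q(k)-\tilde Q(k)\}^2$, because $g$ is Lipschitz. The difference $|Q(k)-\tilde Q(k)|$ is at most $n$, and at most the number of discordant pairs containing $k$. This gives \eqref{eq:cont}.

For U-statistics, generate $R$ by independent uniform variables $\upsilon_k$. By symmetry, the mean of the kernel over the $\upsilon_k$ does not depend on $Q$, so it is zero. Let $\bar h_l(\upsilon)$ be the conditional mean of the kernel on $A$ given $\upsilon_k=\upsilon$, when $Q(k)$ has rank $l$ within $A$. The first projection of $h$ at the point $(\upsilon,y)$ is
\[
\sum_{l=1}^m\binom{m-1}{l-1}y^{l-1}(1-y)^{m-l}\bar h_l(\upsilon).
\]
In class Q this vanishes. The Bernstein polynomials are linearly independent, so every $\bar h_l$ vanishes. In both classes, then, kernels on $A$ and $A'$ are uncorrelated unless $|A\cap A'|\ge\nu$. For a given $A$, this inequality holds for a fraction $O(n^{-\nu})$ of the sets $A'$. The kernels computed from $Q$ and $\tilde Q$ differ for a fraction at most $m^2e(Q,\tilde Q)$ of the sets $A$. Since $h$ is bounded, \eqref{eq:cont} follows.

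Write $\E(T_{ij}^2T_{i'j'}^2\mid\cY)=\Psi(Q_j,Q_{j'})$. The function $\Psi$ is unchanged by a common relabelling of the observations. By \eqref{eq:cont}, the moment bounds and the Cauchy-Schwarz inequality,
\[
\{\Psi(Q_j,Q_{j'})-\Psi(\tilde Q_j,\tilde Q_{j'})\}^2\le C\{e(Q_j,\tilde Q_j)+e(Q_{j'},\tilde Q_{j'})\}.
\]
Transform $(Y_j,Y_{j'})$ to uniform marginals, and let $\tilde Q_j,\tilde Q_{j'}$ come from an independent sample. Divide $[0,1]^2$ into $k_0^2$ equal squares, with $k_0=\lceil n^{1/4}\rceil$. Relabel the second sample so that as many of its points as possible share a square with the point of the same label in the first sample. The expected number of unmatched labels is at most $k_0(2n)^{1/2}$. In a given coordinate, two matched labels are ordered alike in the two samples unless their points lie in the same strip of width $1/k_0$. Hence both fractions $e$ have expectation $O(n^{-1/4})$. The variance of $\Psi$ is half the expectation of the left side above, which proves the lemma.\hfill$\Box$

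\subsection*{Proof of Lemma \ref{le:quasi}}

Permuting the observations of $\bm X$ defines an orthogonal representation of $\mathfrak S_n$ on the span of the variables $S(s^\pi)$. The variable $S(s)$ has no trivial component, since $\sum_\pi s^\pi=0$. Each function in the spanning set of $\cS$ involves at most $d\le n-2$ observations, so it is fixed by some transposition. Hence $\sum_\pi\mathrm{sgn}(\pi)s^\pi=0$, and $S(s)$ has no sign component. For $n\ge5$, every other irreducible representation $\varrho$ has dimension at least $n-1$.

Decomposing $S(s)/\sigma(s)$ into isotypic components gives $c(\pi)=\sum_\varrho\tr\{\varrho(\pi)\mathbf M_\varrho\}$, where the $\mathbf M_\varrho$ are positive semidefinite and $\sum_\varrho\tr(\mathbf M_\varrho)=1$. By Schur's orthogonality relations, the average of $c(\pi)^2$ is $\sum_\varrho\|\mathbf M_\varrho\|_F^2/\dim(\varrho)\le1/(n-1)$.\hfill$\Box$

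\end{document}
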